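# Hardness of approximate inference of functional dependencies from relations

Claude

*Autonomous unpublished manuscript*

## Abstract

Dependency inference asks for a small set of functional dependencies equivalent to those that hold in a given relation. Unless P = NP, this cannot be done exactly in output-polynomial time. We show that allowing errors does not help. The error $g_3$ of a dependency is the fraction of tuples that must be deleted to make it hold. An $\varepsilon$-cover is a set that implies every dependency holding in the relation and no dependency with error above $\varepsilon$. For all $\varepsilon<1$ and $\gamma>0$, we prove it NP-hard to distinguish relations over $n$ attributes that have a given exact cover of $O(n)$ dependencies from relations whose $\varepsilon$-covers all have more than $2^{n^{1-\gamma}}$ dependencies. We also prove that, for every fixed rational threshold $0<\alpha<1$, the minimal dependencies with error at most $\alpha$ cannot be listed in output-polynomial time unless P = NP. This remains true if the algorithm may replace them by stronger dependencies with error up to any fixed $\beta<1$. Both results also hold for the measure $g_2$, and the first holds for $g_1$ with a small constant $\varepsilon$.

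## 1. Introduction

Functional dependencies are the basic integrity constraints of relational databases. A relation $r$ over a set $R$ of $n$ attributes satisfies the dependency $X\to Y$ if any two of its tuples with equal values on $X$ have equal values on $Y$. Let $\mathrm{dep}(r)$ be the set of dependencies that $r$ satisfies. A *cover* for $\mathrm{dep}(r)$ is a set of dependencies equivalent to it, and *dependency inference* is the task of computing a cover from $r$. The smallest cover may be exponentially large. One therefore looks for *output-polynomial* algorithms, whose running time is polynomial in the sizes of $r$ and of the smallest cover.

Babin [4] recently proved that it is coNP-complete to decide whether a given set is a cover, so no such algorithm exists unless P = NP. A related task is to list all valid dependencies with minimal left-hand sides. It amounts to listing hypergraph transversals [5], and so it can be done in output-quasi-polynomial time [9]. Kobayashi et al. [13] have shown that output-polynomial time is impossible for it under the exponential time hypothesis.

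These results leave open the approach of Kivinen and Mannila [12], who proposed to make inference efficient by making it approximate. They defined the error measures $g_1$, $g_2$ and $g_3$ and gave two methods.

The first method infers the dependencies of a random sample of $r$. Its output implies all of $\mathrm{dep}(r)$ and, with high probability, nothing with a large $g_1$ or $g_3$ error. However, it still has to solve an exact inference problem on the sample.

The second method adapts a learning algorithm of Angluin et al. [2] and is output-polynomial. Its accuracy is measured by a probability distribution on attribute sets, not by the data, and it can miss valid dependencies.

Can one have the guarantee of the first method with the running time of the second? Exact hardness does not answer this question. Indeed, in Babin's construction the given set can always be made complete by adding a single false dependency, which starts one of his chains unconditionally and is violated by a vanishing fraction of the listed closed sets.

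We prove two lower bounds.

In Section 3 we answer the question negatively, for every nontrivial accuracy under $g_2$ and $g_3$. Unless P = NP, no output-polynomial algorithm finds a set that implies all of $\mathrm{dep}(r)$ and avoids implying a dependency with error above, say, 99%. The hard instances separate exact covers of linear size from approximate covers of size $2^{n^{1-\gamma}}$. This is close to the largest possible gap, since every relation has a cover with at most $2^n$ members.

In Section 4 we consider listing the minimal dependencies whose error is at most a given threshold. This task was raised at the end of [12] and has become the standard form of approximate dependency discovery; see [11, 14]. We show that for $g_2$ and $g_3$ it has no output-polynomial algorithm at any positive threshold unless P = NP, even if the threshold is enforced very loosely. Earlier hardness results concern exact dependencies [4, 5, 13] or finding a single dependency of optimal score [16]. To our knowledge, the output-sensitive complexity of both of our problems was open.

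Our reductions use the PCP theorem, through the hardness of rainbow colouring [10]. The chains of attributes in Section 3 are taken from Babin [4], and the majority rule connecting them is familiar from expander codes [18]. The main new step is an argument that forces a large error on *every* small complete set of dependencies, however it is constructed.

We write $XY$ for $X\cup Y$, identify an attribute with its singleton, and put $[k]=\{1,\dots,k\}$. Recall that a set $F$ of dependencies implies $X\to Y$ exactly when $Y\subseteq X^+$, where the closure $X^+$ is obtained from $X$ by repeatedly applying members of $F$.

## 2. Error measures and approximate covers

An ordered pair of tuples *violates* $X\to Y$ if the tuples agree on $X$ and differ on $Y$. Following [12], we use three counts:

- $G_1(X\to Y,r)$ is the number of violating pairs.
- $G_2(X\to Y,r)$ is the number of tuples that occur in violating pairs.
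- $G_3(X\to Y,r)$ is the least number of tuples whose deletion removes all violating pairs.

Put $g_1=G_1/|r|^2$, $g_2=G_2/|r|$ and $g_3=G_3/|r|$. Clearly $g_2\ge g_3$, and enlarging $X$ increases none of the measures. Once a measure $g$ is fixed, a dependency is *$\varepsilon$-good* if its error is at most $\varepsilon$.

**Definition 2.1.** A set $F$ of dependencies is *complete* for $r$ if it implies every member of $\mathrm{dep}(r)$. It is an *$\varepsilon$-cover* for $r$ if it is complete and every dependency $X\to A$ with $A\in R$ that it implies is $\varepsilon$-good.

The sampling method of [12, Corollaries 3.4 and 3.7] produces $\varepsilon$-covers for $g_1$ and $g_3$. The definition is deliberately liberal. Our lower bounds remain valid if one also constrains consequences with several attributes on the right. For $g_3$ they also remain valid if all of $F$ must hold after deleting $\varepsilon|r|$ tuples.

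It is essential to constrain the consequences of $F$, and not only its members. Errors accumulate in derivations, and this alone suffices to produce small complete sets. The following observation uses the greedy argument behind free sets [7].

**Proposition 2.2.** *Let $0<\varepsilon<1$. Put $t=\lceil 1/\varepsilon\rceil$ for $g_1$ and $t=\lceil(\ln|r|)/\varepsilon\rceil$ for $g_3$. A complete set whose members are $\varepsilon$-good can be computed in time polynomial in $n^{t+1}$ and $|r|$.*

**Proof.** For each $S\subseteq R$ with $|S|\le t$, let $C(S)$ consist of the attributes $B$ for which $S\to B$ is $\varepsilon$-good. Output these dependencies $S\to B$. Also output the valid dependency from $C(S)$ to its closure under $\mathrm{dep}(r)$.

Given $X$, start with $S=\emptyset$ and add attributes $B\in X-C(S)$ to $S$, one at a time, while possible. For $g_1$, each step lowers the fraction of pairs agreeing on $S$ by more than $\varepsilon$. For $g_3$, each step raises the entropy of the $S$-value of a random tuple by more than $\varepsilon$, because a distribution with largest probability $p$ has entropy at least $-\ln p\ge1-p$. This entropy never exceeds $\ln|r|$. So we stop with $|S|\le t$ and $S\subseteq X\subseteq C(S)$. Hence the output implies every valid dependency with left-hand side $X$. □

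We now collect the tools for the reductions. The first is a standard way to build a relation; see [5]. Let $\mathcal D=(D_1,\dots,D_\ell)$ be a list of nonempty subsets of $R$, possibly with repetitions. We call its entries *patterns*. The relation $r(\mathcal D)$ contains the zero tuple and, for each $i$, the tuple with value $i$ on $D_i$ and value $0$ elsewhere.

A set $D\subseteq R$ *violates* $X\to A$ if $A\in D$ and $D\cap X=\emptyset$. It *respects* a set $H$ of such dependencies if it violates none of them.

**Lemma 2.3.** *Let $r=r(\mathcal D)$.*

(i) *$G_3(X\to A,r)$ is the number of entries of $\mathcal D$ that violate $X\to A$. Moreover, $g_1(X\to A,r)\ge g_3(X\to A,r)^2$.*

(ii) *If all patterns respect $H$, then $H$ holds in $r$. If in addition every set respecting $H$ is a union of patterns, then $H$ is a cover for $\mathrm{dep}(r)$.*

**Proof.** A tuple whose pattern meets $X$ has a unique $X$-value. All other tuples are zero on $X$. Among these, the $v$ tuples with violating patterns have distinct nonzero $A$-values, and the rest, including the zero tuple, have $A$-value $0$. Thus $G_3=v$ and $G_1\ge v(v+1)$. This proves (i) and the first part of (ii).

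If $H$ does not imply $X\to A$, then the complement of the closure of $X$ under $H$ respects $H$ and contains $A$. It therefore includes a pattern containing $A$, and this pattern violates $X\to A$. □

The direct power $r^k$ [8] has one tuple for each sequence $(t_1,\dots,t_k)$ of tuples of $r$. The value of this tuple on $B$ is $(t_1[B],\dots,t_k[B])$.

**Lemma 2.4.** *For every dependency $f$ we have $1-g_3(f,r^k)=(1-g_3(f,r))^k$. In particular, $\mathrm{dep}(r^k)=\mathrm{dep}(r)$.*

**Proof.** The number $|r|-G_3(X\to Y,r)$ is the sum, over the $X$-values, of the largest frequency of a $Y$-value among the tuples with that $X$-value. In $r^k$ the frequencies factor over the $k$ coordinates. So do their maxima, and so does the sum. □

A hypergraph $\mathcal G$ is here a nonempty family of nonempty subsets, called edges, of a set $V$ of $\nu$ vertices. It is *$q$-rainbow* if $V$ can be coloured with $q$ colours so that every edge contains all colours. We call it *dense* if every vertex set that meets all edges omits at most $\nu/160$ vertices.

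**Lemma 2.5.** *For each fixed $q\ge2$, it is NP-hard to distinguish $q$-rainbow hypergraphs from dense hypergraphs, even when the edge size is bounded by a constant.*

This is a weak form of a theorem of Guruswami and Lee [10]. Taking disjoint copies preserves both properties, so we assume throughout that $\nu$ is sufficiently large and divisible by $10^5$.

**Lemma 2.6.** *Let $d=10^4$. One can construct in polynomial time a $d$-regular graph on $V$ with the following properties.*

(i) *If $S\subseteq V$ and $|S|\le\nu/40$, then at most $|S|/10$ vertices of $S$ have $d/2$ or more neighbours in $S$.*

(ii) *If each of $S_1,\dots,S_k\subseteq V$ omits at most $\nu/160$ vertices, then there is a walk $b_1,\dots,b_k$ with $b_a\in S_a$ for all $a$.*

We write $N(b)$ for the set of neighbours of $b$ in this graph. Lemmas 2.5 and 2.6 are proved in Appendix A.

## 3. Finding an approximate cover

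Our main result is the following.

**Theorem 3.1.** *There is an absolute constant $\varepsilon_1>0$ for which the following holds. Fix $0<\gamma<1$. Fix either $g\in\{g_2,g_3\}$ and $0\le\varepsilon<1$, or $g=g_1$ and $0\le\varepsilon\le\varepsilon_1$. Suppose we are given a relation $r$ with $n$ attributes and $n^{O(1)}$ tuples, and a set $H$ of $O(n)$ dependencies that hold in $r$. It is NP-hard to distinguish between the following cases:*

(a) *$H$ is a cover for $\mathrm{dep}(r)$.*

(b) *Every $\varepsilon$-cover for $r$ with respect to $g$ has more than $2^{n^{1-\gamma}}$ members.*

We first record the consequence for algorithms.

**Corollary 3.2.** *Let $g$ and $\varepsilon$ be as in Theorem 3.1. Unless P = NP, no algorithm computes an $\varepsilon$-cover in time polynomial in the sizes of $r$ and of the smallest cover for $\mathrm{dep}(r)$. A bounded-error randomized algorithm of this kind would give $\mathrm{NP}\subseteq\mathrm{BPP}$. A quasi-polynomial algorithm would put NP in quasi-polynomial time.*

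**Proof.** Run the algorithm for the time it is allowed when $H$ is a cover. In case (a) it halts. In case (b) it has too little time to write down a correct answer. □

The construction starts from a hypergraph. Each vertex receives two chains of attributes, and each chain checks that a list of clauses is met. The set $H$ starts a chain at a vertex if that vertex is present or if half of its neighbours have finished a chain. For a dense hypergraph, any set meeting all clauses starts chains almost everywhere, and the rest follow by expansion. For a rainbow hypergraph, the relation has further dependencies, and a complete set must start many chains that $H$ does not start. We show that a small set cannot do this without also starting many wrong ones.

Let $\mathcal G$ be a hypergraph from Lemma 2.5 with $q=10^5$, and let $m\ge\nu+|\mathcal G|$ be an integer to be fixed later.

*The attributes.* A *unit* is a pair $u=(b,v)\in V\times\{0,1\}$, and $b$ is its vertex. The *input attributes* are

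- $x_b$ for $b\in V$;
- $y_u$ for each unit $u$;
- the *padding attributes* $p_{i,0}$ and $p_{i,1}$ for $i\in[m]$.

The *clauses* $C_1,\dots,C_L$, where $L=|\mathcal G|+\nu+m$, are the sets
$$\{x_b\mid b\in e\}\ \ (e\in\mathcal G),\qquad \{y_{(b,0)},y_{(b,1)}\}\ \ (b\in V),\qquad \{p_{i,0},p_{i,1}\}\ \ (i\in[m]).$$
Those of the last kind are the *padding clauses*.

Each unit $u$ has further attributes $s_{u,0},\dots,s_{u,L}$ and $z_u$. Write
$$S_u[j,i]=\{s_{u,j},\dots,s_{u,i}\},\qquad U_u=S_u[0,L]\cup\{z_u\}.$$
For a set $Q$ of units, let $U(Q)=\bigcup_{u\in Q}U_u$. Finally, there are three attributes $A_1,A_2,A_3$. Let $\Omega_1$, $\Omega_2$ and $\Omega_3$ be the sets of all $x_b$, of all padding attributes, and of all $z_u$, respectively. The number of attributes is $n=\Theta(\nu m)$.

*The dependencies.* The set $H$ consists of the following, where $u=(b,v)$ ranges over all units:
$$y_ux_b\to s_{u,0};\tag{1}$$
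$$\{y_u\}\cup\{s_{(c,f(c)),L}\mid c\in K\}\to s_{u,0}\quad\text{for }K\subseteq N(b),\ |K|\ge d/2,\ f:K\to\{0,1\};\tag{2}$$
$$s_{u,j-1}B\to s_{u,j}\quad\text{for }j\in[L],\ B\in C_j;\tag{3}$$
$$s_{u,j}\to z_u\quad\text{for }0\le j\le L;\tag{4}$$
$$\Omega_i\to A_i\quad\text{for }i=1,2,3.\tag{5}$$
The degree $d$ and the clause sizes are bounded, so $|H|=O(n)$.

*The patterns.* A *head* of the unit $u=(b,v)$ is one of the sets $S_u[0,i]$ with $0\le i\le L$, the set $U_u$, or the set $U_u\cup\{A_3\}$. A *foot* of $u$ is either $\{y_u\}$ or a set
$$\Phi(b,K,j)=\{x_b\}\cup C_j\cup\bigcup_{c\in K}\bigl(S_{(c,0)}[j,L]\cup S_{(c,1)}[j,L]\bigr),$$
where $K\subseteq N(b)$, $|K|>d/2$ and $j\in[L]$. The list $\mathcal L_0$ contains the following patterns:

- the singleton of each input attribute;
- $\{A_i,B\}$ for $i=1,2$ and $B\in\Omega_i$;
- $S_u[j,i]\cup C_j$ for each unit $u$ and $1\le j\le i\le L$;
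- each union of a head and a foot of the same unit.

Four groups of these patterns receive extra weight:

- $\mathcal L_1$ lists $\{A_1,B\}$ for $B\in\Omega_1$.
- $\mathcal L_2$ lists $\{A_2,B\}$ for $B\in\Omega_2$.
- $\mathcal L_3$ lists $U_u\cup\{A_3,y_u\}$ for all units $u$.
- $\mathcal L_4$ lists $U_u\cup\{A_3\}\cup\Phi(b,K,j)$ for all $u=(b,v)$, all $K\subseteq N(b)$ with $|K|>d/2$, and all padding clauses $C_j$.

Repeat each of the five lists until its length is the product of the five original lengths. Let $\mathcal D$ be their concatenation, and put $r_0=r(\mathcal D)$. The construction takes time polynomial in $m$.

**Lemma 3.3.** *The set $H$ holds in $r_0$. If $\mathcal G$ is dense, then $H$ is a cover for $\mathrm{dep}(r_0)$.*

**Proof.** We apply Lemma 2.3(ii). A pattern containing $s_{u,0}$ contains a foot of $u$. Every foot of $u$ meets the left-hand sides of (1) and (2) for $u$, since a subset of $N(b)$ of size greater than $d/2$ meets every subset of size at least $d/2$. A pattern containing $s_{u,j}$ with $j\ge1$ contains $s_{u,j-1}$ or all of $C_j$, so it respects (3). The cases (4) and (5) are immediate. Hence $H$ holds in $r_0$.

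Now let $\mathcal G$ be dense, and let $D$ respect $H$. Call a vertex $c$ *blocked* if both $s_{(c,0),L}$ and $s_{(c,1),L}$ belong to $D$. The dependencies (1)–(3) give two facts.

(F1) If $j\ge1$ and $s_{u,j}\in D$, then $s_{u,j-1}\in D$ or $C_j\subseteq D$.

(F2) If $u=(b,v)$, $s_{u,0}\in D$ and $y_u\notin D$, then $x_b\in D$ and more than $d/2$ neighbours of $b$ are blocked.

We first show that if $D$ includes no clause, then no vertex is blocked. Let $b$ be blocked. Since $\{y_{(b,0)},y_{(b,1)}\}$ is a clause, some unit $u$ at $b$ has $y_u\notin D$. By (F1) we have $s_{u,0}\in D$. By (F2), $x_b\in D$ and more than $d/2$ neighbours of $b$ are blocked. On the other hand, $\{b\mid x_b\notin D\}$ meets every edge of $\mathcal G$. By density, at most $\nu/160$ vertices are blocked. Lemma 2.6(i) now forces the set of blocked vertices to be empty.

Next we show that if $s_{u,0}\in D$ for $u=(b,v)$, then $D$ includes a foot of $u$. This is clear if $y_u\in D$. Otherwise (F2) gives $x_b\in D$ and a set $K$ of more than $d/2$ blocked neighbours of $b$. By the previous paragraph, $D$ includes a clause. Let $j$ be the largest index with $C_j\subseteq D$. Then (F1) gives $S_{(c,0)}[j,L]\cup S_{(c,1)}[j,L]\subseteq D$ for each $c\in K$. Thus $\Phi(b,K,j)\subseteq D$.

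It remains to place each attribute of $D$ in a pattern included in $D$.

- For an input attribute, take its singleton.
- For $A_1$ or $A_2$, (5) provides a pattern with two elements.
- For $z_u$, (4) gives $U_u\subseteq D$, and we add a foot of $u$.
- For $A_3$, (5) and (4) give $U_u\cup\{A_3\}\subseteq D$ for some $u$, and we add a foot of $u$.
- For $s_{u,i}$, let $j$ be least with $S_u[j,i]\subseteq D$. If $j=0$, add a foot of $u$ to this set. Otherwise (F1) lets us add $C_j$. □

Put $\kappa=2^{-d}/3200$. The next lemma is the core of the proof.

**Lemma 3.4.** *Let $\mathcal G$ be $q$-rainbow, and let $F$ be complete for $r_0$ with $|F|\le2^{m/\nu}$. Then $F$ implies a dependency $X\to A_i$ that is violated by at least a fraction $\kappa$ of one of the lists $\mathcal L_1,\dots,\mathcal L_4$.*

**Proof.** Suppose that it does not. All closures below are taken under $F$. Put $\theta=10^{-5}$ and $t=\nu/100$, and note that $2\kappa\le\theta$. By Hoeffding's inequality, $\ell$ fair coin tosses give at most $\ell/4$ heads with probability at most $e^{-\ell/8}$.

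Since $F$ is complete, it implies $H$. By (5), for $\Omega'\subseteq\Omega_i$ we therefore have:
$$\text{if }\Omega'\subseteq X^+,\text{ then }F\text{ implies }X\cup(\Omega_i-\Omega')\to A_i.\tag{6}$$

*Step 1: a few left-hand sides miss half of the padding clauses.* Call a set *short* if it is a union of $t$ left-hand sides of $F$, with repetitions allowed. There are at most $|F|^t\le2^{m/100}$ short sets.

Form a set $P$ by choosing one attribute at random from each padding clause. Consider a fixed set that meets at least $m/2$ padding clauses. The probability that it has at most $m/8$ padding attributes outside $P$ is at most $e^{-m/16}$. We can thus fix $P$ so that every short set meeting at least $m/2$ padding clauses has more than $m/8$ padding attributes outside $P$.

Let $T$ be a smallest colour class of a rainbow colouring. It meets every edge, and $|T|\le\theta\nu$. Put
$$Z_0=\{x_b\mid b\in T\}\cup P\cup\{y_u\mid u\text{ a unit}\},$$
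and let $Z$ be the set of input attributes in $Z_0^+$.

For $i=1,2$, (6) shows that $F$ implies $Z_0\cup(\Omega_i-Z)\to A_i$. This dependency is violated by $\{A_i,B\}$ for every $B\in(Z-Z_0)\cap\Omega_i$. By our assumption,
$$|Z\cap\Omega_1|\le(\theta+\kappa)\nu\le2\theta\nu,\qquad |(Z\cap\Omega_2)-P|\le2\kappa m\le m/8.\tag{7}$$
Consequently, a short set whose input attributes all lie in $Z$ misses more than half of the padding clauses.

*Step 2: few unselected units are reached.* For $\sigma\in\{0,1\}^V$, call the units $(b,\sigma_b)$ *selected*, and put
$$X_\sigma=\{x_b\mid b\in T\}\cup P\cup\{y_u\mid u\text{ selected}\}\subseteq Z_0.$$
This set meets every clause, so it meets every foot of every selected unit $u$. Hence $X_\sigma\to s_{u,0}$ holds in $r_0$, and completeness gives
$$s_{u,0}\in X_\sigma^+\quad\text{for all selected }u.\tag{8}$$

Let $J(\sigma)$ be the set of unselected units $u$ for which $U_u$ meets $X_\sigma^+$. By (4), each such unit has $z_u\in X_\sigma^+$. By (6), $F$ implies $X_\sigma\cup\{z_u\mid u\notin J(\sigma)\}\to A_3$. This is violated by the pattern in $\mathcal L_3$ of each $u\in J(\sigma)$. Therefore $|J(\sigma)|\le2\kappa\nu\le\theta\nu$.

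For $i=1,2,3$, at least half of $\mathcal L_i$ violates $X_\sigma\to A_i$, so $A_i\notin X_\sigma^+$. We conclude that
$$X_\sigma^+\subseteq Z\cup U(J(\sigma))\cup U(\{u\mid u\text{ selected}\}).\tag{9}$$

*Step 3: $F$ cannot predict the selection.* For an arbitrary set $J$ of units and a vector $\sigma$, consider the following process. Initially $Q=J$ and no vertex is visited. The process performs up to $t$ rounds, each as follows.

1. Find the first pair, in a fixed order, of a dependency $X\to Y$ in $F$ and a unit $(b,v)$ such that $b$ is unvisited, $X\subseteq Z\cup U(Q)$, and $Y$ meets $U_{(b,v)}$. If there is no such pair, stop.
2. Mark $b$ as visited and add $(b,\sigma_b)$ to $Q$. If $v\ne\sigma_b$, call $(b,v)$ a *stray* unit.

Fix $J$ and choose $\sigma$ uniformly at random. The pair found in a round depends only on the values of $\sigma$ at previously visited vertices. So, conditioned on the past, each round produces a stray unit with probability $1/2$. The probability of completing $t$ rounds with at most $t/4$ stray units is thus at most $e^{-t/8}=e^{-\nu/800}$.

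The number of sets $J$ of at most $\theta\nu$ units is at most $(2e/\theta)^{\theta\nu}\le e^{14\theta\nu}<e^{\nu/800}$. Hence some $\sigma$ avoids this event for all such $J$ simultaneously. Fix this $\sigma$, and run the process with $J=J(\sigma)$.

The process does not stop early. At the start of any round there is an unvisited vertex. By (8), the computation of $X_\sigma^+$ at some point adds an attribute of $U_u$ for a selected unit $u$ at an unvisited vertex. Consider the first dependency that adds such an attribute. By (9), its left-hand side lies in $Z\cup U(Q)$. So a pair of the required kind exists.

We have therefore completed $t$ rounds and obtained a set $W$ of more than $t/4$ stray units, at distinct vertices.

*Step 4: a consequence with a large error.* Let $Q$ now denote its final value, and let $\Lambda$ be the union of the $t$ left-hand sides used. Then $\Lambda$ is short and $\Lambda\subseteq Z\cup U(Q)$. By Step 1, it misses more than $m/2$ padding clauses.

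For each $u\in W$, the closure $\Lambda^+$ meets $U_u$ and hence contains $z_u$. By (6), $F$ implies
$$\Lambda\cup\{z_u\mid u\notin W\}\to A_3.\tag{10}$$

Let $S$ be the set of vertices of the units in $Q$. Then $|S|\le t+\theta\nu=1.001\,t\le\nu/40$, and $S$ contains the vertices of all stray units. Discard from $W$ each unit $u=(b,v)$ such that $u\in J$, or $x_b\in Z$, or $b$ has at least $d/2$ neighbours in $S$. By (7) and Lemma 2.6(i), the number of units remaining is at least
$$t/4-\theta\nu-2\theta\nu-|S|/10\ \ge\ t/8=\nu/800.$$

Take a remaining unit $u=(b,v)$, the set $K=N(b)-S$, and a padding clause $C_j$ missed by $\Lambda$. Since $|K|>d/2$, the pattern $U_u\cup\{A_3\}\cup\Phi(b,K,j)$ belongs to $\mathcal L_4$. It is disjoint from the left-hand side of (10):

- The unit $u$ is unselected and not in $J$, so $u\notin Q$ and $U_u$ misses $\Lambda$.
- The only member of $\Omega_3$ in the pattern is $z_u$, and $u\in W$.
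- The attributes $A_3$ and $x_b$ and the clause $C_j$ lie outside $\Lambda$.
- No unit at a vertex of $K$ belongs to $Q$.

So at least $(\nu/800)(m/2)$ entries of $\mathcal L_4$ violate (10). This list has at most $2\nu\cdot2^d\cdot m$ entries. The violating fraction is therefore at least $\kappa$, a contradiction. □

**Proof of Theorem 3.1.** Take $m=(\nu+|\mathcal G|)^{\lceil3/\gamma\rceil}$. Then $m^\gamma\ge\nu^3$, so $n^{1-\gamma}=O(\nu m^{1-\gamma})=O(m/\nu^2)$. For large $\nu$ this is at most $m/\nu$.

If $\mathcal G$ is dense, Lemma 3.3 gives (a) for $r_0$. Suppose that $\mathcal G$ is $q$-rainbow. The copies of each list $\mathcal L_i$ account for more than one sixth of the tuples of $r_0$. By Lemmas 3.4 and 2.3(i), every complete set with at most $2^{n^{1-\gamma}}$ members implies some $X\to A$ with
$$g_3(X\to A,r_0)>\kappa/6\qquad\text{and}\qquad g_1(X\to A,r_0)>(\kappa/6)^2.$$

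For $g_1$, take $r=r_0$ and $\varepsilon_1=(\kappa/6)^2$. For $g_2$ and $g_3$, take $r=r_0^k$, where the constant $k$ satisfies $(1-\kappa/6)^k\le1-\varepsilon$. By Lemma 2.4, $r$ and $r_0$ have the same covers and the same complete sets, and $g_2(X\to A,r)\ge g_3(X\to A,r)>\varepsilon$. In both cases $r$ is constructed in polynomial time, so the theorem follows from Lemma 2.5. □

## 4. Listing the dependencies that almost hold

Discovery algorithms such as TANE [11] do not compute covers. Given a threshold $\alpha$, they list the *minimal $\alpha$-good dependencies*. These are the $\alpha$-good dependencies $X\to A$ with $A\notin X$ such that $X'\to A$ is $\alpha$-good for no proper subset $X'$ of $X$.

For $g_1$, this can be done in output-quasi-polynomial time. For each ordered pair of tuples that differ on $A$, record the set of attributes on which they agree. Then $X\to A$ is $\alpha$-good exactly when $X$ lies in at most $\alpha|r|^2$ of the recorded sets. So we need the minimal infrequent sets of a binary matrix, which Boros et al. [6] generate in incremental quasi-polynomial time. The same applies to all three measures when $\alpha=0$.

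We show that $g_2$ and $g_3$ behave differently, and that the difficulty is not caused by dependencies close to the threshold. For $\beta\ge\alpha$, define an *$(\alpha,\beta)$-list* to be a set of $\beta$-good dependencies that contains, for every $\alpha$-good $X\to A$ with $A\notin X$, some $X'\to A$ with $X'\subseteq X$.

**Theorem 4.1.** *Fix $g\in\{g_2,g_3\}$ and rational numbers $0<\alpha\le\beta<1$.*

(i) *Unless P = NP, no algorithm computes an $(\alpha,\beta)$-list in time polynomial in the size of $r$ and the number of minimal $\alpha$-good dependencies.*

(ii) *It is coNP-complete to decide whether a given set contains all minimal $\alpha$-good dependencies of a given relation.*

**Proof.** As is usual in lower bounds for enumeration [15], we mix a few obvious solutions with solutions that are hard to find. Here the hard solutions must also be difficult to summarize.

Let $\mathcal G$ be a hypergraph from Lemma 2.5, for a constant $q$ chosen at the end, and let $k=\lceil\log_2(\nu+|\mathcal G|)\rceil$. We may assume that $k$ is large. Fix a rational $\rho$ with
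$$\beta-\alpha<\rho<1-\alpha,\qquad\rho\notin\{\alpha,2\alpha\}.$$

The attributes are $A$, an identifier $I$, and $x_{b,a}$ for $b\in V$ and $a\in[k]$. The attributes $x_{b,a}$ with a fixed $a$ form *layer* $a$.

A *test* is a family of sets of $x$-attributes, and a set $X$ *passes* the test if it meets all its members. We use two kinds of test:

- The *hypergraph test* consists of the sets $\{x_{b,a}\mid b\in e\}$ for $e\in\mathcal G$ and $a\in[k]$.
- For each walk $b_1,\dots,b_k$ in the graph of Lemma 2.6, a *walk test* consists of the singletons $\{x_{b_a,a}\}$ for $a\in[k]$.

A set that passes any test meets every layer. There are $\tau=1+\nu d^{k-1}$ tests, and their total number of members is $\mu\le k(2d)^k$. Put $\omega=1$ for $g_3$ and $\omega=\mu+1$ for $g_2$. Let $M$ be the least integer with $M\ge k(\omega\tau+\mu+2^k)$ for which $\alpha M$ and $\rho M/2^k$ are integers.

The relation $r$ has $M$ tuples, all with different $I$-values. It consists of the parts below. We tag each value with the name of its part, so different parts share no values. For nonempty left-hand sides, $G_2$ and $G_3$ are then sums over the parts.

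- *One part for each test.* It has $\omega$ tuples with $A=1$ and all $x$-attributes $0$. For each member $C$ of the test, it has a tuple with $A=0$ whose $x$-attributes are $1$ on $C$ and $0$ elsewhere.
- *The main part.* For each $z\in\{0,1\}^k$, it has $\rho M/2^k$ tuples with $A=z$ and $x_{b,a}=z_a$ for all $b$ and $a$.
- *The noise part.* Its tuples agree on all $x$-attributes and have distinct $A$-values. It has $\alpha M-\omega\tau+1$ tuples for $g_2$, and one more for $g_3$.
- *Single tuples*, each a part of its own, bring the total to $M$.

The test parts have at most $M/k$ tuples altogether. As $\alpha+\rho<1$, these sizes are consistent for large $k$.

We first determine the $\alpha$-good dependencies. Let $X$ be a nonempty set of $x$-attributes, and consider the unscaled error of $X\to A$. The noise part contributes $\alpha M-\omega\tau+1$. A passed test contributes $0$. A failed test contributes $1$ to $G_3$, and it contributes $\omega$ plus the number of its members missed by $X$ to $G_2$.

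If $X$ fails all tests, they contribute at least $\omega\tau$, and the total exceeds $\alpha M$. If $X$ passes some test, they contribute at most $\omega\tau-1$, and the main part contributes $0$. Hence
$$X\to A\text{ is }\alpha\text{-good if and only if }X\text{ passes some test.}\tag{11}$$
By monotonicity, (11) also holds for $X=\emptyset$. The only other minimal $\alpha$-good dependency with right-hand side $A$ is $I\to A$.

Now let $B\ne A$, and let $X$ be any nonempty set of attributes with $B\notin X$. Up to an additive $O(1/k)$, the error of $X\to B$ is as follows.

- For $B=I$, it is $\rho$ if $A\in X$, and $\rho+\alpha$ otherwise.
- For $B=x_{b,a}$, it is $0$ if $X$ contains $I$, $A$ or an attribute of layer $a$. Otherwise it is $\rho$ for $g_2$ and $\rho/2$ for $g_3$.

None of these values equals $\alpha$. So for large $k$, whether $X\to B$ is $\alpha$-good depends only on whether $X$ meets a fixed set. Thus every minimal $\alpha$-good dependency with right-hand side $B$ has at most one attribute on the left.

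Suppose that $\mathcal G$ is dense. A set passing the hypergraph test omits at most $\nu/160$ attributes of each layer, so by Lemma 2.6(ii) it passes a walk test. By (11), each minimal $\alpha$-good dependency then either has the form $\{x_{b_a,a}\mid a\in[k]\}\to A$ for a walk, or has at most one attribute on the left. Let $H$ consist of the minimal $\alpha$-good dependencies of these two forms. For any $\mathcal G$, the set $H$ is computable in polynomial time, and $|H|\le\tau+n^2$.

Suppose instead that $\chi:V\to[q]$ is a rainbow colouring. For each $\lambda\in[q]^k$, the set
$$X_\lambda=\{x_{b,a}\mid a\in[k],\ \chi(b)=\lambda_a\}$$
passes the hypergraph test, so $X_\lambda\to A$ is $\alpha$-good. If a nonempty $X\subseteq X_\lambda$ misses $j$ layers, then the noise part and the main part give
$$g(X\to A,r)\ge\alpha-1/k+\rho(1-2^{-j}).$$
Since $\alpha+\rho>\beta$, there is a constant $j_0$ such that, for large $k$, this exceeds $\beta$ whenever $j>j_0$. By monotonicity, $\emptyset\to A$ is not $\beta$-good either.

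Each layer that $X$ meets determines one coordinate of $\lambda$. So the left-hand side of a $\beta$-good dependency $X\to A$ lies in $X_\lambda$ for at most $q^{j_0}$ vectors $\lambda$. Every $(\alpha,\beta)$-list therefore has at least $q^{k-j_0}$ members.

For large $k$, each of $n$, $M$ and $|H|$ is at most $(2d)^{3k}$. This bound is polynomial in the size of $\mathcal G$, and its base does not depend on $q$. An algorithm as in (i) would therefore halt on the dense instances within $c^k$ steps, for an integer constant $c$ independent of $q$. We may take $c\ge(2d)^3$. With $q=2c$, the algorithm cannot halt within this time on large rainbow instances. By Lemma 2.5, this proves (i).

For (ii), take $q=2(2d)^3$. Then $H$ contains all minimal $\alpha$-good dependencies in the dense case, and it is too small to do so in the rainbow case. The problem is in coNP because a missing minimal dependency can be verified in polynomial time. □

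## 5. Concluding remarks

We have shown that the two guarantees of [12] cannot be combined unless P = NP. A small sample contains enough information to exclude every dependency with a large $g_3$ error. Yet no output-polynomial algorithm, even one that reads the whole relation, can produce a complete set with this property. Listing the minimal approximate dependencies is intractable too, at every positive threshold.

The argument of Section 3 also applies to propositional data. Regard the complements of the patterns as truth assignments. Lemmas 3.3 and 3.4 then give the same size gap for definite Horn formulas that entail all definite Horn clauses true in the data and entail none that fails on more than a small constant fraction of it.

Three questions remain open. First, our constant $\varepsilon_1$ for $g_1$ is very small, and direct powers do not amplify that measure as they do $g_3$. We do not know whether Theorem 3.1 holds for $g_1$ with every $\varepsilon<1$. Second, Theorem 4.1 does not exclude output-quasi-polynomial algorithms when $\beta>\alpha$. Third, we do not know whether $(0,\beta)$-lists for $g_1$ or $g_3$ can be computed in output-polynomial time for fixed $\beta>0$.

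## Appendix A. Proofs of Lemmas 2.5 and 2.6

**Proof of Lemma 2.5.** We give a long-code reduction from label cover. An instance of label cover is a bipartite graph whose left vertices all have the same positive degree, together with a map $\pi_e:\Sigma\to\Sigma'$ for each edge $e$. A labelling of the left side by $\Sigma$ and the right side by $\Sigma'$ satisfies $e$ if $\pi_e$ maps the label of its left end to the label of its right end. By the PCP theorem [3] and parallel repetition [17], for every $\delta>0$ there are fixed alphabets for which it is NP-hard to distinguish fully satisfiable instances from those in which no labelling satisfies more than a fraction $\delta$ of the edges.

Let $U$ be the left side, and put $V=U\times[q]^\Sigma$. Giving $u$ the label $a$ colours each vertex $(u,f)$ with $f(a)$. Consider two edges $e=(u,w)$ and $e'=(u',w)$, possibly equal. Call a labelling $\ell$ of $\{u,u'\}$ *consistent* if $\pi_e(\ell(u))=\pi_{e'}(\ell(u'))$. For each such pair of edges, put into $\mathcal G$ every nonempty subset of $\{u,u'\}\times[q]^\Sigma$ that receives all $q$ colours under every consistent labelling. These sets have bounded size, and a fully satisfying labelling gives a rainbow colouring.

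Suppose that $\mathcal G$ is not dense. Then some $S\subseteq V$ with $|S|>\nu/160$ includes no edge of $\mathcal G$. Put $S_u=\{f\mid(u,f)\in S\}$, and call $u$ *heavy* if $S_u$ has density at least $1/320$ in $[q]^\Sigma$. At least a fraction $1/320$ of $U$ is heavy.

Let $\Lambda(u)$ be the set of labels $a$ with $\{f(a)\mid f\in S_u\}\ne[q]$. The density of $S_u$ is at most $(1-1/q)^{|\Lambda(u)|}$. So for heavy $u$ we have $|\Lambda(u)|\le h$, where $h=q\ln320$.

Let $e=(u,w)$ and $e'=(u',w)$ with $u$ and $u'$ heavy. The set $S\cap(\{u,u'\}\times[q]^\Sigma)$ is nonempty and is not in $\mathcal G$. It therefore misses a colour under some consistent labelling. This labelling takes its values in $\Lambda(u)$ and $\Lambda(u')$.

Now label each heavy $u$ with a random member of $\Lambda(u)$. For each right vertex $w$ with a heavy neighbour, fix an edge $e'=(u',w)$ with $u'$ heavy, and label $w$ with $\pi_{e'}(a)$ for an independent random $a\in\Lambda(u')$. Each edge at a heavy vertex is satisfied with probability at least $1/h^2$. Some labelling thus satisfies at least a fraction $1/(320h^2)$ of the edges. Choosing $\delta$ smaller than this proves the lemma. □

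**Proof of Lemma 2.6.** For fixed even $d\ge4$, fixed $\eta>0$ and all large $\nu$, Alon [1] constructs in deterministic polynomial time a $d$-regular graph on $\nu$ vertices whose nontrivial eigenvalues are at most $2\sqrt{d-1}+\eta$ in absolute value. For $d=10^4$ and $\eta=1$ this is less than $d/40$. By the expander mixing lemma, every $S$ with $|S|\le\nu/40$ satisfies
$$\sum_{b\in S}|N(b)\cap S|\le\frac{d|S|^2}{\nu}+\frac{d|S|}{40}\le\frac{d|S|}{20}.$$
This gives (i).

For (ii), let $B_a$ be the set of vertices that do not start a walk $b_a,\dots,b_k$ with $b_i\in S_i$ for all $i\ge a$. We show by downward induction that $|B_a|\le\nu/80$. This is clear for $a=k$.

For $a<k$, a vertex of $B_a$ either lies outside $S_a$ or has all its neighbours in $B_{a+1}$. Suppose that there are at least $\nu/160$ vertices of the second kind. Adding exactly $\nu/160$ of them to $B_{a+1}$ gives a set of size at most $3\nu/160$, in which at least a third of the vertices have all their neighbours inside the set. This contradicts (i). Hence $|B_a|\le\nu/80$. In particular $B_1\ne V$, which proves (ii). □
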